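# Proximal Newton Method with Scheduled Coordinate Descent: Global Complexity without Line Search or Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton methods for sparse optimization often spend a number of coordinate descent passes on the $k$-th subproblem that grows linearly in $k$, and then safeguard the step. Their known global rate, $O(1/k)$, already holds with a bounded number of passes. We show that the pass count can replace the safeguard, and that linear growth is the threshold for this. On convex composite problems with a Lipschitz Hessian, a predetermined count of order $k/\sqrt{\log k}$ gives the rate $O(\sqrt{\log k}/k^2)$ with high probability, with no line search, prox term or stopping test. Every nondecreasing superlinear schedule diverges on some problem. For a Lipschitz third derivative the threshold becomes quadratic. When the safeguard of Scheinberg and Tang is kept, $k^\nu$ passes give the tight rate $k^{-\min\{1+\nu,2\}}$.

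## 1. Introduction

We consider the convex composite problem
$$\min_{x\in\mathbb R^n}F(x)\equiv f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),\tag{1.1}$$
where $f$ is convex and twice continuously differentiable, and each $g_i$ is closed, proper and convex. The main example is sparse logistic regression, in which $g$ is a multiple of $\|x\|_1$.

Scheinberg and Tang [16] analyze a framework for (1.1) modeled on solvers such as QUIC [6]. Its $k$-th iteration has three parts:

- A quadratic model of $f$ is formed at $x^k$.
- The sum of this model and $g$ is reduced by $l_k$ passes of randomized coordinate descent (RCD), where $l_k$ is linear in $k$.
- If $F$ has not decreased enough, a prox term in the model is increased and the subproblem is solved again.

They prove an $O(1/k)$ rate and observe that a logarithmic $l_k$ would suffice for it. Lee and Wright [8] obtain the same rate with a fixed number of inner iterations. In this theory the safeguard ensures convergence, and linear growth of $l_k$ is wasted work.

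We ask the opposite question. *Can the schedule $l_k$ by itself make Newton's method globally convergent, and how fast may it grow?* We work with exact Hessians and obtain three results.

1. **The schedule is a globalization strategy.** For a Lipschitz Hessian, a schedule of order $k/\sqrt{\log k}$ gives the rate $O(\sqrt{\log k}/k^2)$ with no safeguard. For a Lipschitz third derivative, a schedule of order $k^2/\log k$ gives $O(\log k/k^3)$. For sparse logistic regression, a geometric schedule gives a linear rate (Theorem 6 and Corollary 7).

2. **The exponents 1 and 2 are sharp.** Faster polynomial growth makes the method diverge on a one-dimensional problem of the same class (Theorem 8).

3. **Linear growth is also critical with the safeguard.** The method of [16], with exact Hessians and a suitable initial prox parameter, has rate $k^{-\min\{1+\nu,2\}}$ when $l_k$ grows like $k^\nu$. This exponent cannot be improved (Theorems 9 and 10).

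Let us relate these results to earlier work. The rate $O(1/k^2)$ is known for cubic regularization [13] and gradient regularization [11] of Newton's method. Gradient regularization also gives $O(1/k^3)$ for a Lipschitz third derivative [5] and a linear rate for quasi-self-concordant functions [3]. These classes are treated together in [17]. Lim and Roosta [9] obtain $O(1/k^2)$ with an iterative linear solver, using regularization and function value tests. Accelerated methods are faster still (see [4] and its references), and we do not claim a new oracle complexity.

The unaccelerated methods above control the step through feedback from the current gradient, step or function value. Our main algorithm has no such feedback, and its subproblems may be unbounded below. That truncating an inner solver has a regularizing effect is an old idea. It appears in trust region methods [19] and, with predetermined inner counts, in the local theory of ill-posed problems [7]. To our knowledge, neither the global rates nor the growth threshold were known for a predetermined truncation.

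The proof has two main ingredients. First, RCD follows the subgradient flow of the model with high probability, with constants independent of $n$. This combines an inequality of Lu and Xiao [10] with a comparison argument familiar from implicit Euler schemes [14]. Second, a stationarity measure built from the Moreau envelope is almost monotone, which lets us bound every step. The logarithm arises much as it does in last-iterate bounds for subgradient methods [18].

Section 2 states the algorithms, and Section 3 contains the assumptions and the analysis of RCD. Section 4 proves convergence without safeguards, and Section 5 proves divergence for faster schedules. Section 6 treats the safeguarded method.

## 2. Algorithmic framework

Write $\|s\|_H^2=s^\top Hs$. The Newton model of $F$ at $x$ is
$$q_x(u)=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12\|u-x\|^2_{\nabla^2f(x)}+g(u).$$
The inner solver is RCD in the form of [15]. It applies to $q=q_0+g$, where $q_0$ is a convex quadratic with Hessian $H$.

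> **Algorithm 1.** RCD$(q,x,\alpha,l)$
>
> Set $u=x$. Repeat the following $nl$ times, then return $u$.
> 1. Draw $i\in\{1,\dots,n\}$ uniformly and independently.
> 2. Add to $u_i$ the minimizer over $z$ of $\nabla_iq_0(u)z+z^2/(2\alpha)+g_i(u_i+z)$.

Using the step $1/H_{ii}$ in place of $\alpha$ gives exact coordinate minimization. Our main algorithm uses a common step. Some bound on the step is needed, because for $n=1$ exact minimization is the pure Newton method.

> **Algorithm 2.** Scheduled proximal Newton method
>
> Fix steps $\alpha_k>0$ and positive integers $l_k$ in advance. For $k=0,1,\dots$, set
> $$x^{k+1}=\mathrm{RCD}(q_{x^k},x^k,\alpha_k,l_k).$$

The next algorithm is that of [16] with exact Hessians. Our $\lambda$ is their $1/(2\mu)$.

> **Algorithm 3.** Proximal Newton method with prox parameter update
>
> Fix $0<\rho\le1$ and $0<\beta<1$. At iteration $k$, try $\lambda=\bar\lambda_k\beta^{-i}$ for $i=0,1,\dots$:
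> 1. Starting at $x^k$, apply $l_k$ passes of RCD with exact coordinate minimization to $Q=q_{x^k}+\frac\lambda2\|\cdot-x^k\|^2$. Call the result $u$.
> 2. If $F(x^k)-F(u)\ge\rho\,(F(x^k)-Q(u))$, set $x^{k+1}=u$ and end the iteration.

## 3. Assumptions and preliminary analysis

Let $F^*$ be the optimal value, and put $\Delta F_k=F(x^k)-F^*$.

**Assumptions 1.**

(i) The solution set $X^*$ is nonempty, $F(x^0)<\infty$, and $\operatorname{dist}(x,X^*)\le D$ whenever $F(x)\le F(x^0)$.

(ii) $\nabla^2_{ii}f(x)\le L$ for all $x$ and $i$.

(iii) For every $h>0$ there is a radius $r(h)>0$ such that, for all $x$ and all $\|s\|\le r(h)$,
$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\frac{\|s\|^2_{\nabla^2f(x)+I/h}}{r(h)}.\tag{3.1}$$

We do not assume that the iterates of Algorithm 2 stay in the level set. This will be proved.

Condition (iii) covers several smoothness classes at once, in the spirit of [17]. Write $f\in\mathcal C_1(M)$ if $\nabla^2f$ is $M$-Lipschitz. For $1<p\le2$, write $f\in\mathcal C_p(M)$ if $\|\nabla^3f(x)-\nabla^3f(y)\|\le M\|x-y\|^{p-1}$ for all $x,y$. The arguments in the following lemma are known [1, 5, 12].

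**Lemma 1.** *If $f\in\mathcal C_p(M)$, then (3.1) holds with $r(h)=(Mh)^{-1/p}$. If instead*
$$\|\nabla^3f(x)[s,s]\|\le M\|s\|^2_{\nabla^2f(x)}\quad\text{for all }x,s,\tag{3.2}$$
*then (3.1) holds with $r(h)=1/M$.*

*Proof.* Let $H=\nabla^2f(x)$ and $r=r(h)$. The case $p=1$ is Taylor's theorem. For $p>1$ and a unit vector $u$, convexity gives
$$0\le\nabla^2f(x\pm ru)[s,s]\le\|s\|_H^2\pm r\nabla^3f(x)[s,s,u]+Mr^p\|s\|^2.$$
Hence, for $\|s\|\le r$, the left side of (3.1) is at most
$$\tfrac12\|\nabla^3f(x)[s,s]\|+\tfrac M2\|s\|^{p+1}\le\frac{\|s\|_H^2}{2r}+Mr^{p-1}\|s\|^2,$$
and $Mr^{p-1}=1/(hr)$.

Under (3.2), with $M\|s\|\le1$, Gronwall's inequality gives $\|s\|^2_{\nabla^2f(x+ts)}\le e^t\|s\|_H^2$. The left side of (3.1) is then at most $M\|s\|_H^2\int_0^1(1-t)e^t\,dt\le M\|s\|_H^2$. ∎

### 3.1 Analysis of coordinate descent via the subgradient flow

We use the following facts [2, Theorems 3.1, 3.2 and 3.6]. Let $q$ be closed, proper and convex, with $q(x)<\infty$. There is a locally absolutely continuous curve $y$ on $[0,\infty)$ with $y(0)=x$ and these properties:

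- Its right derivative $-v(t)$ exists for all $t>0$, and $v(t)\in\partial q(y(t))$.
- The speed $\|v(t)\|$ is nonincreasing.
- $q(y(t))-q(y(t'))=\int_t^{t'}\|v\|^2$ for $0\le t\le t'$.

We call $y$ the *flow* of $q$ from $x$. These properties imply
$$t\|v(t)\|^2\le q(x)-q(y(t)),\qquad\|y(t')-y(t)\|^2\le(t'-t)\big(q(y(t))-q(y(t'))\big).\tag{3.3}$$
Integrating the subgradient inequality gives, for every $z$,
$$\tfrac12\|y(t')-z\|^2-\tfrac12\|y(t)-z\|^2\le(t'-t)\big(q(z)-q(y(t'))\big).\tag{3.4}$$

**Lemma 2.** *Let $q=q_0+g$ with $H_{ii}\le1/\alpha$ for all $i$, and let $y$ be its flow from $x$. Put $h=\alpha l$ and $P=q(x)-q(y(h))$. For $0<\phi\le1$, the point $x^+=\mathrm{RCD}(q,x,\alpha,l)$ satisfies*
$$\|x^+-y(h)\|\le\phi\sqrt{hP},\qquad q(x^+)\le q(y(h))+\phi P\tag{3.5}$$
*with probability at least $1-2\exp(-\phi\sqrt l/256)$.*

*Proof.* If $P=0$, then $x$ minimizes $q$ and RCD does not move. Otherwise, replacing $q$ by $q(x+\sqrt{\alpha P}\,\cdot)/P$ reduces the claim to $\alpha=P=1$ and $h=l$. We may assume $\phi\sqrt l\ge160$, since otherwise the probability bound is vacuous.

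*One step.* Let $d$ be the vector of the $n$ candidate moves at a point $u$. Then $-\nabla q_0(u)-d\in\partial g(u+d)$, and
$$q(u+d_ie_i)-q(u)\le\nabla_iq_0(u)d_i+\tfrac12d_i^2+g_i(u_i+d_i)-g_i(u_i)\le-\tfrac12d_i^2.\tag{3.6}$$
Average over $i$ and use the subgradient inequality for $g$ at $u+d$. For the next point $u^+$ and any fixed $z$, this gives
$$\begin{aligned}
&n\,\mathbb E\big[\tfrac12\|u^+-z\|^2-\tfrac12\|u-z\|^2+q(u^+)-q(u)\big]\\
&\quad\le\langle d,u-z\rangle+\|d\|^2+\langle\nabla q_0(u),d\rangle+g(u+d)-g(u)\\
&\quad\le\langle\nabla q_0(u),z-u\rangle+g(z)-g(u)\le q(z)-q(u).
\end{aligned}\tag{3.7}$$

*The comparison sequence.* Set $W=\phi\sqrt l/2\ge80$ and $\tau=\lceil\phi l/16\rceil\le\phi l/8$. Then
$$\tau/\sqrt{l-\tau}\le2W/7,\qquad\tau/(l-\tau)\le\phi/7.\tag{3.8}$$
Let $u_0,\dots,u_{nl}$ be the inner iterates. We compare them with the flow frozen at time $l-\tau$, so put $J=n(l-\tau)$ and $y_j=y(\min\{j,J\}/n)$. Define
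$$\pi_j=q(u_j)-q(u_{j+1}),\qquad\xi_j=\tfrac12\|u_{j+1}-y_{j+1}\|^2-\tfrac12\|u_j-y_{j+1}\|^2-\pi_j.$$
Let $\mathbb E_j$ denote expectation given the first $j$ draws. By (3.7), $\mathbb E_j\xi_j\le(q(y_{j+1})-q(u_j))/n$. For $j<J$, inequality (3.4) with $z=u_j$ gives
$$\tfrac12\|u_j-y_{j+1}\|^2-\tfrac12\|u_j-y_j\|^2\le(q(u_j)-q(y_{j+1}))/n.$$
Let $\sigma$ be the first index with $\|u_\sigma-y_\sigma\|>W$, or $nl$ if there is none. Put $\Pi=\sum_{j<\sigma}\pi_j$. Adding the preceding inequalities yields
$$\tfrac12\|u_\sigma-y_\sigma\|^2+\frac1n\sum_{J\le j<\sigma}\big(q(u_j)-q(y_J)\big)\le\Pi+\sum_{j<\sigma}(\xi_j-\mathbb E_j\xi_j).\tag{3.9}$$

*Concentration.* Passing through $u_{\sigma-1}$ and $y_{\sigma-1}$, we obtain from (3.6) and (3.3) that $\|u_\sigma-y(l)\|\le\sqrt{2\Pi}+W+\sqrt l$. Since $\|v(l)\|\le1/\sqrt l$, convexity gives
$$\Pi\le1+\|u_\sigma-y(l)\|/\sqrt l\le3+\sqrt\Pi/2.$$
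Thus $\Pi\le4$ on every sample path. For $j<\sigma$, (3.6) and $\|y_{j+1}-y_j\|\le1$ now give
$$|\xi_j|\le(W+1)\sqrt{2\pi_j}+\pi_j\le2W\sqrt{\pi_j}.$$
With $\zeta_j=\xi_j/(8W)$, it follows that $\sum_{j<\sigma}\zeta_j^2\le1/4$ on every path.

Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, the process $\exp\sum_{i<j}(\zeta_i-\mathbb E_i\zeta_i-\zeta_i^2)$, stopped at $\sigma$, is a supermartingale. By Markov's inequality, the last sum in (3.9) exceeds $W^2/16$ with probability at most $e^{1/4-W/128}\le2e^{-\phi\sqrt l/256}$.

*Conclusion.* Outside this event, the right side of (3.9) is at most $W^2/8$. For $J\le j<\sigma$, convexity and (3.3) give $q(u_j)-q(y_J)\ge-W/\sqrt{l-\tau}$. By (3.8),
$$\tfrac12\|u_\sigma-y_\sigma\|^2\le\big(\tfrac18+\tfrac27\big)W^2<\tfrac12W^2.$$
Hence $\sigma=nl$ and $\|x^+-y_J\|\le W$. As $q(u_j)$ is nonincreasing, (3.9) also gives $q(x^+)-q(y_J)\le W^2/(8\tau)\le\phi/2$.

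After time $l-\tau$ the speed of the flow is at most $1/\sqrt{l-\tau}$. By (3.8), $\|y_J-y(l)\|\le2W/7$ and $q(y_J)-q(y(l))\le\phi/7$. This proves (3.5). ∎

## 4. Analysis of convergence without safeguards

For $\tau>0$ define
$$F_\tau(z)=\min_u\Big\{F(u)+\frac{\|u-z\|^2}{2\tau}\Big\},\qquad V_\tau(z)=\frac{F(z)-F_\tau(z)}\tau.$$
The quantity $V_\tau$ plays the role of a squared gradient norm at time scale $\tau$. Clearly $V_\tau(z)\le(F(z)-F^*)/\tau$.

We use standard properties of the Moreau envelope $F_\tau$. It is convex in $z$ and continuously differentiable in $(z,\tau)$. If $w=\nabla F_\tau(z)$, then the minimizer is $z-\tau w$, and $\partial_\tau F_\tau(z)=-\|w\|^2/2$. Moreover, $\|w\|\le\|G\|$ for every $G\in\partial F(z)$.

### 4.1 The case of the exact flow

Fix $x\in\operatorname{dom}F$ and $h>0$. Let $q=q_x$, and let $y$ be its flow from $x$. Write
$$r=r(h),\quad\bar y=y(h),\quad P=q(x)-q(\bar y),\quad S=\sqrt{hP},\quad\eta=20S/r.$$
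Let $R$ be $f$ minus its second-order Taylor polynomial at $x$, so that $F=q+R$ and $R(x)=0$. By (3.3), the convex set
$$\mathcal Z=\{z:\ q(z)\le q(x),\ \|z-\bar y\|\le S\}$$
contains $y([0,h])$. Assumptions 1 are in force throughout this section.

We first show that $V_h$ controls the length of the step and the error of the model.

**Lemma 3.** *If $h^2V_h(x)\le r^2/300$, then $P\le3hV_h(x)$, and $\|\nabla R\|\le\eta S/h$ on $\mathcal Z$.*

*Proof.* Let $H=\nabla^2f(x)$. For $z\in\mathcal Z$ we have
$$q(z)\ge q(\bar y)+\langle v(h),z-\bar y\rangle+\tfrac12\|z-\bar y\|_H^2,\qquad\|v(h)\|\le S/h.$$
Therefore $\|z-\bar y\|_H^2\le4P$, and
$$\|z-\bar y\|^2_{H+I/h}\le5P.\tag{4.1}$$

Put $s=\bar y-x$, and let $0<t\le1$ satisfy $tS\le r/10$. By (3.1), and (4.1) with $z=x$,
$$R(x+ts)\le\frac{5t^3PS}{3r}\le\frac{tP}6.$$
Convexity gives $q(x+ts)\le q(x)-tP$. Hence
$$hV_h(x)\ge F(x)-F(x+ts)-\frac{t^2S^2}{2h}\ge\frac{tP}3.$$
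If $S>r/10$, the choice $t=r/(10S)$ gives $h^2V_h(x)\ge rS/30>r^2/300$, a contradiction. So $S\le r/10$, and $t=1$ proves the first claim.

Every $z\in\mathcal Z$ now satisfies $\|z-x\|\le2S\le r$, and (4.1) gives $\|z-x\|^2_{H+I/h}\le20P$. By (3.1), $\|\nabla R(z)\|\le20P/r=\eta S/h$. ∎

The next lemma is the key estimate. If the scale $\tau$ shrinks as time advances, then $V_\tau$ increases only to second order in the model error.

**Lemma 4.** *Under the hypothesis of Lemma 3, for every $\theta>0$,*
$$V_\theta(\bar y)\le V_{\theta+h}(x)+\frac{\eta^2P}{4\theta}.$$

*Proof.* Along $y=y(t)$, put $\tau=\theta+h-t$, $w=\nabla F_\tau(y)$, $e=\nabla R(y)$ and $G=e-\dot y\in\partial F(y)$. For almost every $t$,
$$\frac d{dt}\big(F(y)-F_\tau(y)\big)=\langle G-w,\dot y\rangle-\tfrac12\|w\|^2.$$
By convexity,
$$V_\tau(y)=\frac{F(y)-F(y-\tau w)}\tau-\tfrac12\|w\|^2\le\langle G,w\rangle-\tfrac12\|w\|^2.$$
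Since $\dot\tau=-1$, adding these relations gives
$$\tau\frac d{dt}V_\tau(y)\le\langle G-w,\dot y+w\rangle=\langle G-w,e\rangle-\|G-w\|^2\le\tfrac14\|e\|^2.$$
Integrate over $[0,h]$, using $\tau\ge\theta$ and $\|e\|^2\le\eta^2P/h$. ∎

### 4.2 The inexact case

We now replace $\bar y$ by the output of RCD.

**Lemma 5.** *Assume the hypothesis of Lemma 3, together with $\eta\le1/6$ and $F(x)\le F(x^0)$. Let $x^+$ satisfy (3.5) with $\phi\le1/100$. Then*
$$F(x)-F(x^+)\ge P/2,\qquad F(x^+)-F^*\le\tfrac76\big(\phi P+D\sqrt{P/h}\big),\tag{4.2}$$
*and, for every $\theta>0$,*
$$V_\theta(x^+)\le V_{\theta+h}(x)+\Big(\frac{\eta^2}4+3\phi\Big)\frac P\theta.\tag{4.3}$$

*Proof.* The points $x$, $\bar y$ and $x^+$ lie in $\mathcal Z$, on which $R$ is $(\eta S/h)$-Lipschitz. Hence
$$F(x)-F(\bar y)\ge(1-\eta)P,\qquad F(x^+)-F(\bar y)\le(1+\eta)\phi P.$$
This proves the first inequality in (4.2) and shows that $\operatorname{dist}(\bar y,X^*)\le D$.

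The subgradient $v(h)+\nabla R(\bar y)$ of $F$ at $\bar y$ has norm at most $(1+\eta)S/h$. This gives the second inequality in (4.2). It also bounds $\|\nabla F_\theta(\bar y)\|$, so convexity gives $F_\theta(x^+)\ge F_\theta(\bar y)-(1+\eta)\phi P$. Thus $V_\theta(x^+)\le V_\theta(\bar y)+3\phi P/\theta$, and Lemma 4 yields (4.3). ∎

For a schedule $(\alpha_k,l_k)$, define
$$h_k=\alpha_kl_k,\qquad T_k=\sum_{j=0}^kh_j,\qquad\Lambda_k=\log_2(2T_k/h_k)\ge1.$$

**Theorem 6.** *Let Assumptions 1 hold. Suppose that $h_0\Delta F_0\le D^2$ and that, for all $k$, we have $\alpha_k\le1/L$, $h_k\le h_{k+1}\le2h_k$ and*
$$5000\,\sqrt{\Lambda_k}\;\frac{Dh_k}{T_k}\le r(h_k).\tag{4.4}$$
*Then, with probability at least $1-2\sum_k\exp\big(-\sqrt{l_k}/(25600\Lambda_k)\big)$, the values $F(x^k)$ of Algorithm 2 are nonincreasing and*
$$F(x^k)-F^*\le\frac{66D^2}{T_k}\qquad\text{for all }k.$$

*Proof.* Apply Lemma 2 at each iteration, conditionally on the past, with $\phi_k=1/(100\Lambda_k)$. With the stated probability, (3.5) holds at all iterations. On this event we prove by induction that
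$$(A_k)\quad\Delta F_k\le\min\Big\{\Delta F_0,\frac{66D^2}{T_k}\Big\},\qquad\qquad(B_k)\quad V_{h_k}(x^k)\le\frac{BD^2}{T_k^2},$$
where $B=528$. Statement $(A_0)$ holds by hypothesis.

*Consequences of $(A_j)$ and $(B_j)$.* By (4.4), $h_j^2V_{h_j}(x^j)\le r(h_j)^2/300$. Lemma 3 therefore gives
$$P_j\le\frac{3BD^2h_j}{T_j^2},\qquad S_j\le\frac{40Dh_j}{T_j},\qquad\eta_j\le\frac1{6\sqrt{\Lambda_j}},\qquad\frac{\eta_j^2}4+3\phi_j\le\frac1{24\Lambda_j}.\tag{4.5}$$
In particular, Lemma 5 applies at iteration $j$.

*Statements $(A_j)$ and $(B_j)$ imply $(A_{j+1})$.* By (4.2), $P_j\le2(\Delta F_j-\Delta F_{j+1})$, so the objective does not increase. According to which term in the second bound of (4.2) is larger, either
$$\Delta F_{j+1}\le\Delta F_j/3\qquad\text{or}\qquad h_j\Delta F_{j+1}^2\le11D^2(\Delta F_j-\Delta F_{j+1}).$$
In the first case, $(A_{j+1})$ follows from $T_{j+1}\le3T_j$. In the second, $\Delta F_{j+1}>66D^2/T_{j+1}$ would imply
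$$66<11\,\frac{h_{j+1}}{h_j}\,\frac{T_{j+1}}{T_j}\le66,$$
which is impossible.

*Statements $(A_j)$ for $j\le k$ and $(B_j)$ for $j<k$ imply $(B_k)$.* Let $m$ be the smallest index with $T_m\ge T_k/2$, and put $\theta_j=h_j+\dots+h_k$. Then $\theta_m\ge T_k/2$, so
$$V_{\theta_m}(x^m)\le\frac{\Delta F_m}{\theta_m}\le\frac{BD^2}{2T_k^2}.$$
If $m=k$, we are done. Otherwise, apply (4.3) with $\theta=\theta_{j+1}$ for $j=m,\dots,k-1$. For these indices, $T_j\ge T_k/2$ and $\Lambda_j\ge\log_2(T_k/h_k)>0$. By (4.5),
$$V_{h_k}(x^k)\le\frac{BD^2}{2T_k^2}\Big(1+\frac1{\log_2(T_k/h_k)}\sum_{j=m}^{k-1}\frac{h_j}{\theta_{j+1}}\Big).$$
We have $h_j\le\theta_{j+1}$, and $t\le\log_2(1+t)$ on $[0,1]$. The sum is therefore at most $\sum_j\log_2(\theta_j/\theta_{j+1})\le\log_2(T_k/h_k)$. This proves $(B_k)$. ∎

**Remark.** The bound $hV_h(x)\le F(x)-F^*$ alone would, for a Lipschitz Hessian, allow $h_k$ to grow only like $\sqrt k$. Lemma 4 is what brings the admissible growth to nearly linear.

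### 4.3 Complexity in terms of coordinate descent passes

Given a nondecreasing sequence $h_k$ and $0<\delta<1$, choose
$$l_k=\Big\lceil\max\Big\{Lh_k,\ C\log^4\frac{k+2}\delta\Big\}\Big\rceil,\qquad\alpha_k=h_k/l_k.\tag{4.6}$$
Since $\Lambda_k\le\log_2(2k+2)$, a large enough absolute constant $C$ makes the failure probability in Theorem 6 at most $\delta$.

**Corollary 7.** *Let Assumptions 1(i) and 1(ii) hold. Each of the following bounds for Algorithm 2 holds with probability at least $1-\delta$.*

*(a) Let $f\in\mathcal C_p(M)$ with $1\le p\le2$, and take $D$ large enough that $MD^{2+p}\ge\Delta F_0$. Use (4.6) with*
$$h_k=\frac1{MD^p}\Big(\frac{k+1}{15000\sqrt{\log_2(2k+2)}}\Big)^p.$$
*Then $\Delta F_k=O\big(MD^{2+p}(\log k)^{p/2}/k^{1+p}\big)$.*

*(b) Let $f\in\mathcal C_p(M)$ and $0<\nu<p$. Use $l_k=\lceil(k+b)^\nu\rceil$ and a constant step $\alpha$. If $b$ is large enough in terms of $\delta$ and $\nu$, and $\alpha$ is then small enough, then $\Delta F_k=O(k^{-1-\nu})$.*

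*(c) Let $f$ satisfy (3.2) and have an $M'$-Lipschitz Hessian. Choose an integer $N\ge2$ with $N\ge5000MD\sqrt{\log_2(2N)}$. Use (4.6) with*
$$h_0\le\min\Big\{\frac1{5000M'D},\frac{D^2}{\Delta F_0}\Big\},\qquad h_k=h_0\Big(1-\frac1N\Big)^{-\max\{0,\,k-N+1\}}.$$
*Then $\Delta F_k\le66D^2/(Nh_k)$ for $k\ge N-1$.*

*Proof.* We verify the hypotheses of Theorem 6, using the radii from Lemma 1.

(a) Direct calculation gives $h_k\le h_{k+1}\le2h_k$ and $h_0\Delta F_0\le D^2$. For $j\le k$ we have $h_j/h_k\ge((j+1)/(k+1))^2$, so $T_k\ge(k+1)h_k/3$. This gives both (4.4) and the rate.

(b) As $b\to\infty$, the failure probability tends to zero by dominated convergence, and eventually $l_{k+1}\le2l_k$ for all $k$. As in (a), $T_k\ge(k+1)h_k/6$. The sequence $l_k^{1/p}\sqrt{\Lambda_k}/(k+1)$ is bounded because $\nu<p$. The remaining hypotheses therefore hold for small $\alpha$.

(c) We may take $r(h)=\max\{1/M,\,1/(M'h)\}$. For $k<N-1$, (4.4) follows from $r(h_0)\ge5000D$ and $\sqrt{\Lambda_k}\le T_k/h_k$. For $k\ge N-1$ we have $T_k=Nh_k$, and (4.4) follows from the choice of $N$. ∎

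Part (b) shows that a linear schedule gives $O(1/k^2)$ without a safeguard for every $p>1$. Part (c) covers sparse logistic regression, with $M$ the largest norm of a feature vector [1].

In (a) and (c), $\alpha_k\to1/L$, so only the early iterations are appreciably damped. Accuracy $\epsilon$ is reached at the first $k$ with $T_k\ge66D^2/\epsilon$. The total number of passes is then at most
$$66LD^2/\epsilon+O\big(k\log^4((k+2)/\delta)\big).$$
The leading term has the same order as the bound for RCD applied directly to $F$ [15]. Here, however, derivatives of $f$ are evaluated at only $k$ points.

## 5. Analysis of faster schedules

Condition (4.4) is necessary up to a constant and the factor $\sqrt{\Lambda_k}$. The example is a smoothed absolute value, a classical source of oscillation in Newton-type methods.

Let $\psi(t)=(15t-10t^3+3t^5)/8$ for $|t|\le1$, and $\psi(t)=\operatorname{sign}t$ otherwise. Then $\psi\in C^2$, $0\le\psi'\le2$, $|\psi''|\le3$, and $\psi''$ is $15$-Lipschitz. The function $\chi(t)=\int_0^t\psi$ is even and convex, with $|t|-1\le\chi(t)\le|t|$.

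**Theorem 8.** *Fix $L,M,D>0$ and $1\le p\le2$. Let $h_j$ be nondecreasing, and suppose that for some $k\ge1$*
$$Lh_k\ge4\qquad\text{and}\qquad\frac{Dh_k}{T_k}\ge60\,(Mh_k)^{-1/p}.\tag{5.1}$$
*Then there is a problem with $n=1$, $g=0$ and $f\in\mathcal C_p(M)$, satisfying Assumptions 1 and $h_0\Delta F_0\le D^2$, on which Algorithm 2 has $\inf_j\Delta F_j>0$. If $h_j\to\infty$, then also $\limsup_jF(x^j)=\infty$.*

*Proof.* Put
$$\gamma=\frac D{T_k-h_k/2},\qquad w=\frac{\gamma h_k}2,\qquad f(x)=\gamma w\,\chi(x/w),\qquad x^0=D.$$
The level set is $[-D,D]$. Also $f''\le4/h_k\le L$ and $h_0\Delta F_0\le h_0\gamma D\le D^2$. The function $f$ belongs to $\mathcal C_p$ with constant $15\gamma/w^{1+p}=30/(h_kw^p)$. This is at most $M$, because (5.1) gives $w\ge30(Mh_k)^{-1/p}$.

Whenever $|x^j|\ge w$, the model is affine and $x^{j+1}=x^j-\gamma h_j\operatorname{sign}x^j$. The iterates therefore decrease to $x^k=w=\gamma h_k-w$.

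If $w\le|x^j|\le\gamma h_j-w$, then $|x^{j+1}|=\gamma h_j-|x^j|$ lies in $[w,\gamma h_{j+1}-w]$. By induction, $|x^j|\ge w$ and $|x^j|+|x^{j+1}|=\gamma h_j$ for all $j\ge k$. Both claims follow. ∎

Since $T_k\le(k+1)h_k$, the second condition in (5.1) holds as soon as
$$h_k\ge\frac{(60(k+1))^p}{MD^p}.$$
Thus the schedules of Corollary 7(b) diverge on some problem whenever $\nu>p$, for every choice of $b$ and $\alpha$. The critical growth exponent on $\mathcal C_p(M)$ is exactly $p$.

## 6. Analysis of the method with prox parameter update

In this section $f\in\mathcal C_1(M)$ and $l_k$ is nondecreasing. We take $\bar\lambda_k$ to be the largest number of the form $L\beta^i$, $i\in\mathbb Z$, that does not exceed $L/l_k$. Since $\nabla^2f\preceq nLI$, every trial with $\lambda\ge nL$ is accepted. Iteration $k$ therefore makes at most $J_k=3+\log_{1/\beta}(nl_k)$ trials.

The upper bound combines Lemma 2 with a progress argument of the kind used for regularized Newton methods [5, 13].

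**Theorem 9.** *Let Assumptions 1 hold, and let $K\ge1$. With probability at least $1-2\sum_{k=K}^{2K-1}J_ke^{-\sqrt{l_k}/512}$, Algorithm 3 satisfies*
$$\Delta F_{2K}\le\max\Big\{e^{-\rho K/72}\Delta F_0,\ \frac{72LD^2}{\rho Kl_K},\ \frac{144^2MD^3}{(\rho\beta K)^2}\Big\}.$$

*Proof.* Fix an iteration. Write $x=x^k$, $l=l_k$ and $E=\Delta F_k$, and define
$$\Psi(t)=\max_z\big\{F(x)-q_x(z)-\tfrac t2\|z-x\|^2\big\}.$$
The function $\Psi$ is nonincreasing. Scaling its maximizer toward $x$ shows that $t\Psi(t)$ is nondecreasing.

Consider a trial with parameter $\lambda$. Rescale the coordinates so that the Hessian of its model has unit diagonal, and apply Lemma 2 with $\phi=1/2$, followed by (3.4). The original diagonal is at most $L+\lambda$. Hence, except with probability $2e^{-\sqrt l/512}$,
$$F(x)-Q(u)\ge\tfrac12\Psi\big(\lambda+(L+\lambda)/l\big).$$
We require this of all trials in iterations $K,\dots,2K-1$, which gives the stated probability. For the accepted $\lambda$ it follows that
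$$\Delta F_k-\Delta F_{k+1}\ge\tfrac\rho2\,\Psi\big(3\max\{\lambda,L/l\}\big).\tag{6.1}$$

Let $x^*$ be the solution nearest to $x$. Taking $z=x+a(x^*-x)$ with $0\le a\le1$ gives $\Psi(t)\ge aE-ta^2D^2/2-Ma^3D^3/6$. Choosing $a$ to be the minimum below, we obtain
$$\Psi(t)\ge\frac E2\min\Big\{1,\ \frac E{2tD^2},\ \sqrt{\frac E{MD^3}}\Big\}.\tag{6.2}$$

Suppose that $\lambda>L/l$. Then the trial with parameter $\beta\lambda$ was rejected, at some point $x+s$. RCD does not increase its model $Q$, so rejection implies $F(x+s)>Q(x+s)$. By Taylor's theorem, $\|s\|>3\beta\lambda/M$. Using $Q(x+s)\le F(x)$ once more gives $\Psi(\beta\lambda/2)\ge\beta\lambda\|s\|^2/4$. Consequently,
$$\Psi(3\lambda)\ge\frac\beta6\,\Psi(\beta\lambda/2)\ge\frac{3\beta^4\lambda^3}{8M^2}.\tag{6.3}$$

In (6.1), use (6.3) when $\lambda>\max\{L/l,\ \beta^{-1}\sqrt{ME/D}\}$, and use (6.2) otherwise. In all cases,
$$\Delta F_k-\Delta F_{k+1}\ge\frac{\rho E}{24}\min\Big\{1,\ \frac{lE}{LD^2},\ \beta\sqrt{\frac E{MD^3}}\Big\}.$$
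One of the three terms attains the minimum in at least $K/3$ of the iterations. We may assume $\Delta F_{2K}>0$. Depending on the term, each such iteration

- multiplies $\Delta F$ by at most $e^{-\rho/24}$,
- increases $1/\Delta F$ by at least $\rho l_K/(24LD^2)$, or
- increases $1/\sqrt{\Delta F}$ by at least $\rho\beta/(48\sqrt{MD^3})$.

Since the method is monotone, the bound follows. ∎

Both polynomial terms in Theorem 9 are needed.

**Theorem 10.** *Fix $L,M,D>0$ and $K\ge1$. For each of the following statements there is a problem with $n=2$, $g=0$ and $f\in\mathcal C_1(M)$, satisfying Assumptions 1, on which it holds.*

*(a) Every run of Algorithm 3, or of Algorithm 2 with $\alpha_k\le1/L$, has $\Delta F_K\ge LD^2/(32\sum_{k<K}l_k)$.*

*(b) If $K\ge MD/L$, then with probability at least $1-2\sum_{k<K}J_k4^{-l_k}$, Algorithm 3 has*
$$\Delta F_K\ge\frac{\beta MD^3}{1500\,\kappa^5K^2},\qquad\kappa=\sqrt{2/\rho-1}.$$

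*Proof.* (a) Let $N=2\sum_{k<K}l_k$, $\sigma=1/(2N)$ and $c=D/\sqrt2$. Take
$$f(x)=\tfrac L2\big[(1-\sigma)(x_1-x_2)^2+\sigma\|x\|^2\big],\qquad x^0=(c,c).$$
The level set has radius $D$. A coordinate step replaces one coordinate by a convex combination of an earlier value of it and $1-\sigma$ times the other coordinate. Rejected trials are discarded, so $x^K$ results from $N$ steps. Both of its coordinates are therefore at least $(1-\sigma)^Nc\ge c/2$, and $f(x^K)\ge L\sigma D^2/8$.

(b) Let $t_*$ be the smallest number of the form $\beta^i/L$, $i\in\mathbb Z$, with $t_*\ge60\kappa K/(MD)$. Put
$$\gamma=\frac D{5\kappa^2Kt_*},\qquad w=\frac{\gamma\kappa t_*}2,\qquad f(x)=\gamma w\big[\chi(x_1/w)+\kappa\chi(x_2/w)\big].$$
Call an iteration $k<K$ *early* if $1/\bar\lambda_k<t_*$. The early iterations form an initial segment. Start at
$$x_1^0=w+2K\gamma t_*,\qquad x_2^0=w+\gamma\kappa\sum_{k\text{ early}}1/\bar\lambda_k.$$
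The Hessian has Lipschitz constant at most $3\gamma\kappa/w^2\le M$ and diagonal at most $4/t_*\le L$. On the level set, the bounds on $\chi$ give
$$\|x\|\le|x_1|+\kappa|x_2|\le x_1^0+\kappa x_2^0+(1+\kappa)w\le5\kappa^2K\gamma t_*=D.$$

With the stated probability, every trial draws both coordinates. At a point with $|x_1|,|x_2|\ge w$ the Hessian vanishes, so the trial with $t=1/\lambda$ returns $x-t\nabla f(x)$. It is accepted exactly when $f$ decreases by at least $\rho t\gamma^2(1+\kappa^2)/2=t\gamma^2$.

In an early iteration, $f$ is affine along the first trial step, so that step is accepted. The early iterations end at $x_2=w$. From then on, the $x_1$ term of $f$ can decrease by at most $t\gamma^2$. A trial with $t>t_*$ strictly increases the $x_2$ term and is rejected. The trial with $t=t_*$ changes the sign of $x_2$ and is accepted.

Each iteration thus reduces $x_1$ by at most $\gamma t_*$. Therefore
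$$\Delta F_K\ge K\gamma^2t_*=\frac{D^2}{25\kappa^4Kt_*},$$
and $t_*\le60\kappa K/(\beta MD)$ completes the proof. ∎

Let $l_k=\lceil(k+b)^\nu\rceil$ with $\nu>0$. The failure probability in Theorem 9 decays faster than every power of $K$, so
$$\mathbb E\,\Delta F_k=O\big(k^{-\min\{1+\nu,\,2\}}\big).$$
For $b$ large, the probability in Theorem 10(b) is at least $1/2$ for all $K$. Hence this exponent cannot be improved.

In particular, the linear schedule needs $O(\epsilon^{-1/2})$ outer iterations and $O(\epsilon^{-1}\log\epsilon^{-1})$ passes. The bounds in [16] for a linear schedule, which allow arbitrary bounded Hessian approximations, are $O(\epsilon^{-1})$ outer and $O(\epsilon^{-2})$ inner iterations.

## 7. Conclusion

A predetermined number of coordinate descent passes is enough to make the proximal Newton method globally convergent, at the rates of regularized Newton methods up to logarithmic factors. For a Lipschitz Hessian, linear growth is critical in three senses. Slower polynomial growth gives a slower rate. Faster growth can cause divergence when there is no safeguard. With the safeguard, faster polynomial growth does not improve the worst-case exponent.

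The results have limits. They concern exact Hessians and do not cover working sets or limited memory approximations. Algorithm 2 needs upper bounds on the problem constants, and our absolute constants are too large to serve as practical settings. We also leave open whether the factor $\sqrt{\Lambda_k}$ in (4.4) can be removed. In particular, we do not know whether an exactly linear schedule with small slope is safe without a safeguard when $p=1$.
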